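# Hard Keys, Leaky Weights: Basing ArrowCloak on LWE through Layer Width

Claude

*Autonomous unpublished manuscript*

## Abstract

ArrowCloak protects offloaded model weights by scaling, permuting, and masking them. Its designers claimed that recovering the secret transformation is as hard as Learning with Errors (LWE). Liu et al. showed that the supporting argument is invalid and reconstructed the weights approximately. Their attack does not recover the mask key, so the truth of the claim remained undecided.

We show that the answer depends on the shape of the layer. For Gaussian checkpoints and residuals, we reduce LWE to key recovery for ArrowCloak over the reals, already at rank one. With a large polynomial key alphabet, the reduction covers $d\times n$ layers with $n-d\ge n^{\gamma}$, for any fixed $\gamma>0$. With the alphabet $\{0,\dots,4\}$, a logarithmic aspect ratio suffices. When $n\le d$ and the residual is small, integer keys are instead recoverable in polynomial time. We also determine what the hardness protects. For small residuals, every efficient attacker misses an $r/n$ fraction of the fine-tuning update under a rank-$r$ mask, even where an unbounded attacker recovers all of it. This fraction is tight once the other key components are known.

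## I. Introduction

On-device inference systems often keep secrets in a trusted execution environment (TEE) and send obfuscated weights to an untrusted GPU. Wang et al. [1] designed ArrowCloak for this setting. It forms a secret integer combination of the weight columns, adds a multiple of that combination to every scaled column, and shuffles the result. They argued that undoing this transformation is an LWE problem.

Liu et al. [2] found three defects in that argument: it reduces in the wrong direction, its quantization breaks the modular relation, and its instances have the wrong distribution. Chiang et al. [3] objected concurrently. Liu et al. also gave an attack, ArrowRevelio, that recovers the permutation and builds a close surrogate. They attribute the error remaining at high rank to confounding between the victim weights and the mask.

In this paper, we ask whether the discredited claim is nevertheless true. *Is there a reduction from LWE to ArrowCloak, and if so, what does it protect?* A negative answer looks likely. The scheme performs no modular reduction, and least squares solves LWE without a modulus when enough samples are available [10]. However, a layer supplies only $d$ equations for the $n$ entries of a mask key. We show that this shortage yields LWE hardness, even when the equations have a unique integer solution.

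Our contributions are as follows:

- We give a reduction from LWE to ArrowCloak key recovery on wide layers. To our knowledge, it is the first valid hardness reduction for the scheme.
- We prove a tight lower bound on the reconstruction error of all efficient attackers, for mask ranks up to a constant fraction of the width.
- We show that this error can be purely computational, because the release can determine the entire victim matrix.
- We locate the boundary. For large alphabets and small residuals, recovery is easy when $n\le d$ and LWE-hard when $n-d\ge n^\gamma$.

The results are asymptotic and concern a single release. We report no experiments.

## II. ArrowCloak and Learning with Errors

This section fixes the model and isolates the part of the update that the mask key conceals. We write $\lfloor\cdot\rceil_\delta$ for entrywise rounding to $\delta\mathbb Z$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. "W.h.p." means with probability $1-o(1)$ as $n\to\infty$. Algorithms handle real numbers to polynomially many bits.

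### A. The Weight Transformation

The checkpoint $W_{\rm pre}\in\mathbb R^{d\times n}$ has independent $N(0,1)$ entries. The independent residual $E$ has $N(0,\epsilon^2)$ entries with $\epsilon\le1$, following ArrowCloak's own Gaussian premise. The victim is $W_{\rm vic}=W_{\rm pre}-E$, and the GPU receives

$$W_{\rm obf}=\lfloor W_{\rm vic}H\Pi\rceil_\delta,\qquad H=D+KR^\top .$$

Here $D=\operatorname{diag}(p_1,\dots,p_n)$ is positive, $\Pi$ is a permutation matrix, and $R\in\mathbb R^{n\times r}$. The *mask key* $K$ is uniform on $\{0,\dots,u-1\}^{n\times r}$. The original scheme has $r=1$. Its description takes $u$ to be a large prime, while Liu et al. [2, App. B] use $u=5$.

**Standing assumptions.** Fix constants $c\ge1$ and $\gamma>0$. We assume $d\ge n^\gamma$, and that $u$, $1/\epsilon$, $1/\delta$, $p_i^{\pm1}$, and $\|R\|_{\max}$ are at most $n^c$.

We call $(D,R,\Pi)$ the *auxiliary key*. It may follow any efficiently samplable distribution independent of $K$ and the weights. Put $C=D^{-1}R$, and let the columns of $U\in\mathbb R^{n\times r}$ be an orthonormal basis of its column space. We assume that, w.h.p., all singular values of $C$ are at least $1$ and $\|U^\top\mathbf 1\|\le\nu$. The choice $\nu=\sqrt n$ is always valid.

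### B. The Concealed Component

Define

$$Z=EU,\qquad X=W_{\rm pre}-E(I-UU^\top),\qquad J=(C^\top U)^{-1}+U^\top K .$$

Then $W_{\rm vic}=X-ZU^\top$. The entries of $Z$ are independent $N(0,\epsilon^2)$ variables, independent of $(W_{\rm pre},X)$. Since $U^\top D=(C^\top U)^{-1}R^\top$,

$$W_{\rm vic}H=XD+(XK-ZJ)R^\top. \tag{1}$$

Hoeffding's inequality gives, w.h.p.,

$$\|J\|_{\max}\le 2u(\nu+\ln n). \tag{2}$$

An attacker with the auxiliary key can compute

$$X=W_{\rm vic}HD^{-1}(I-UU^\top)+W_{\rm pre}UU^\top$$

up to rounding error. W.h.p., this projection estimate satisfies

$$\|X-W_{\rm vic}\|_F^2=\|Z\|_F^2=(1+o(1))\,\frac rn\,\|E\|_F^2. \tag{3}$$

The question is whether the integrality of $K$ lets an attacker do better.

### C. The Hardness Assumption

We assume decisional LWE with polynomial modulus and inverse-polynomial noise. Precisely, for every constant $b>0$ there is a modulus $Q=\ell^{O(1)}$ for which

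$$F=SA/Q+N \pmod 1 \tag{4}$$

is computationally indistinguishable from a uniform matrix modulo $1$. Here $S$ and $A$ are uniform modulo $Q$, with inner dimension $\ell$ and polynomial outer dimensions. The entries of $N$ are independent $N(0,\ell^{-2b})$ variables.

A hybrid over the rows reduces this to the usual single-secret assumption. That assumption holds if approximating worst-case GapSVP within every polynomial factor is hard for quantum algorithms [4], [5].

We also use two standard facts about a standard Gaussian matrix $G$ with both dimensions at most $n$. W.h.p., $\|G\|\le3\sqrt n$ [12], and if $G$ is square, $\|G^{-1}\|\le n$ [11].

## III. Establishing the LWE-Based Security Claim

We first state the guarantee. We then embed an LWE challenge in the victim weights, show that the embedding makes the mask key ambiguous, and turn that ambiguity into a bound on weight recovery.

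### A. Threat Model and Reduction Overview

**Threat model.** The attacker runs in probabilistic polynomial time and receives $W_{\rm pre}$ and $W_{\rm obf}$, as in [2]. We also give it the auxiliary key, which only strengthens the result.

> **Theorem 1 (Hardness on Wide Layers).** Assume LWE and one of the following conditions:
>
> **(A)** $u^{n/d-1}\ge\frac12\sqrt{n\ln n}$ and $r=o(d/\log n)$. Put $g=d$.
>
> **(B)** $n-d\ge n^\gamma$, $u\ge n^7$, and $r\le (n-d)/(4c+24)$. Put $g=n-d$.
>
> Then the following hold for every attacker.
>
> **(i)** It outputs $K$ with probability $o(1)$, even if it is also given $W_{\rm vic}$.
>
> **(ii)** If $\theta:=\epsilon r(\nu+\ln n)\,u^{3/2}n^{1/4}g^{-3/4}\ln^{5/4}n$ tends to $0$, then w.h.p. its estimate $\widehat W$ satisfies
> $$\|\widehat W-W_{\rm vic}\|_F^2\ge(1-o(1))\,\frac rn\,\|E\|_F^2 .$$

By Eq. (3), the bound in (ii) is attained when $\delta$ is small.

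**Reduction overview.** Set

$$d'=d-1,\quad s=\sqrt{1+\epsilon^2},\quad \eta=n^{-2c-7},\quad \ell=\lceil n^{\gamma/2}\rceil .$$

Choose $b$ so that $\ell^{-b}\le\eta/(un^2)$, and note that $Q^\ell=e^{o(g)}$. Given a challenge $F$, the reduction takes three steps.

1. It converts $F$ into a matrix $G\in\mathbb R^{d'\times n}$, as described below.
2. It picks a uniform target $(j,l)\in[d]\times[r]$ and uses $sG$ as the victim rows other than row $j$. For each such victim entry $w$, it draws the checkpoint entry from its conditional law $N(w/s^2,\epsilon^2/s^2)$.
3. It samples row $j$ of both matrices and all keys honestly, computes $W_{\rm obf}$, and runs the attacker.

We speak of the *uniform world* or the *LWE world* according to the law of $F$.

**Why it works.** In the LWE world, $G$ is very close to a matrix on which exponentially many keys collide. The $d'$ embedded rows therefore leave the key uncertain. Row $j$ is independent of these collisions, and it converts the uncertainty into noise that covers $Z_{jl}$. An efficient attacker cannot behave differently on a real instance.

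### B. Embedding the Challenge

Let $\sigma=\frac13\sqrt{\ln n}$. For $f\in\mathbb R/\mathbb Z$, let $\operatorname{Lift}(f)$ be a sample of $N(0,\sigma^2)$ conditioned on being congruent to $f$. This is an efficiently samplable discrete Gaussian. We apply it to matrices entrywise.

By Poisson summation, $N(0,\sigma^2)$ modulo $1$ has density $1+O(e^{-2\pi^2\sigma^2})=1+O(n^{-2.1})$. Lifting at most $n^2$ independent uniform entries thus produces a Gaussian matrix up to total variation $o(1)$.

**Under (A).** Take $F$ of size $d'\times n$ and set $G=\operatorname{Lift}(F)/\sigma$.

**Under (B).** Take $F$ of size $d'\times m$, where $m=n-d'$. Draw a standard Gaussian $G_1\in\mathbb R^{d'\times d'}$, aborting in the unlikely event that $\|G_1\|>3\sqrt n$. Draw $Y_0$ with independent centered Gaussian columns of covariance $n^2(G_1^\top G_1)^{-1}-\sigma^2I$. This is positive semidefinite because $n/9\ge\sigma^2$. Set

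$$Y=Y_0+\operatorname{Lift}(F-Y_0),\qquad G=G_1\,[\,I\mid Y/n\,].$$

If $F$ is uniform, then $F-Y_0$ is uniform and independent of $(G_1,Y_0)$. Up to total variation $o(1)$, the columns of $Y$ are then Gaussian with covariance $n^2(G_1^\top G_1)^{-1}$, so $G_1Y/n$ is standard Gaussian and independent of $G_1$.

**Transfer.** In both cases, the uniform world is within $o(1)$ of a real instance with an independent target. By the LWE assumption, every bounded statistic that the reduction can compute efficiently has the same expectation, up to $o(1)$, on real instances and in the LWE world. We call this fact *transfer*.

For the analysis of the LWE world, remove the noise $N$ of Eq. (4) by setting

$$L=G-N/\sigma\ \text{ under (A)},\qquad L=G_1[\,I\mid (Y-N)/n\,]\ \text{ under (B)}.$$

W.h.p. $\|N\|_{\max}\le\ell^{-b}\ln n$, and hence

$$\|G-L\|_{\max}\le\eta/u. \tag{5}$$

Partition $\{0,\dots,u-1\}^n$ into *cells* according to the value of $(Lk,\lfloor U^\top k\rceil_\eta)$. This partition depends on neither $K$ nor the weights in row $j$.

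> **Proposition 1 (Large Key Cells).** In the LWE world, w.h.p. every column of $K$ lies in a cell with at least $e^{g/10}$ elements.

*Proof.* Call a cell *small* if it has fewer elements.

**Case (A).** Let $\bar k=\frac{u-1}{2}\mathbf 1$. A key entry has variance below $u^2/12$. On a real instance, Hoeffding's inequality and chi-square concentration show that w.h.p. every column $k$ of $K$ satisfies

$$\|G(k-\bar k)\|\le1.02\,u\sqrt{d'n/12}.$$

By transfer and Eq. (5), in the LWE world every column w.h.p. satisfies

$$\|\sigma L(k-\bar k)\|\le\rho:=1.03\,\sigma u\sqrt{d'n/12}. \tag{6}$$

Since $\sigma L\equiv SA/Q\pmod 1$, the vector $\sigma Lk$ lies in one of at most $Q^\ell$ translates of $\mathbb Z^{d'}$, determined by $Ak\bmod Q$. Place a unit cube around each point of a translate, and recall that the unit ball has volume at most $(2\pi e/d')^{d'/2}$. A ball of radius $\rho$ then contains at most

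$$\Big(\sqrt{2\pi e}\,\big(\rho/\sqrt{d'}+\tfrac12\big)\Big)^{d'}\le\big(0.42\,u\sqrt{n\ln n}\big)^d\le0.84^d\,u^n$$

points of each translate. The last step is condition (A).

The vector $\lfloor U^\top k\rceil_\eta$ takes $n^{O(r)}=e^{o(d)}$ values. Keys satisfying Eq. (6) therefore meet at most $e^{o(d)}\,0.84^d u^n$ cells. A uniform key satisfies Eq. (6) and lies in a small cell with probability at most

$$e^{o(d)}\,(0.84\,e^{0.1})^d=e^{-\Omega(d)}.$$

A union bound covers the $r$ columns.

**Case (B).** On a real instance, w.h.p. $\|Y\|\le n\|G_1^{-1}\|\|G\|\le3n^{5/2}$. By transfer, we may assume in the LWE world that $\bar Y=Y-N$ has norm at most $4n^{5/2}$. For $y\in\{0,\dots,n-1\}^m$, define

$$h(y)=\big(-\lfloor\bar Yy\rfloor,\ ny\big)\in\mathbb Z^n .$$

These $n^m$ vectors are distinct and have norm at most $5n^4$. Moreover,

$$Lh(y)=G_1\big(\bar Yy-\lfloor\bar Yy\rfloor\big)$$

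depends only on $Ay\bmod Q$, because $\bar Y\equiv SA/Q\pmod1$.

Let $\mathcal I=\{5n^4,\dots,u-1-5n^4\}^n$. It contains all but a $10n^5/u\le10n^{-2}$ fraction of the keys. For $k_0\in\mathcal I$, all the points $k_0+h(y)$ are keys. As $y$ varies, each coordinate of $\lfloor U^\top(k_0+h(y))\rceil_\eta$ takes at most $n^5/\eta=n^{2c+12}$ values. These points therefore meet at most $Q^\ell n^{(2c+12)r}\le Q^\ell n^{g/2}$ cells. Since $m\ge g$, the fraction of them in small cells is at most

$$e^{g/10}\,Q^\ell\, n^{g/2-m}=e^{-\Omega(g)}.$$

Averaging over $k_0$, we find one $y$ for which only an $e^{-\Omega(g)}$ fraction of $\mathcal I+h(y)$ lies in small cells. This set of keys has the same size as $\mathcal I$. Small cells thus contain at most a $10n^{-2}+e^{-\Omega(g)}$ fraction of all keys. A union bound over $r\le n$ columns finishes the proof. ∎

### C. Smoothing the Target Row

A large cell hides the key, but it need not hide the weights, since its members might all yield nearly the same victim. The next proposition rules this out for the independent row.

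> **Proposition 2 (Smoothness of a Random Projection).** Let $k$ be uniform on a fixed set of at least $e^{g/10}$ keys. Independently, let $\xi\sim N(0,1)$ and $x\sim N(0,\Gamma)$ with $I\preceq\Gamma\preceq2I$. Let $f_x$ be the density of $\langle x,k\rangle+\eta\xi$ given $x$. Then
> $$\mathbb E_x\|f_x'\|_{L^1}=O\big(u^{1/2}n^{1/4}g^{-3/4}\ln^{5/4}n\big).$$

*Proof.* Let $k'$ be an independent copy of $k$. By Plancherel's identity,

$$\begin{aligned}\mathbb E_x\|f_x'\|_{L^2}^2&=\frac1{2\pi}\int t^2e^{-\eta^2t^2}\,\mathbb E\,e^{-t^2(k-k')^\top\Gamma(k-k')/2}\,dt\\ &\le\mathbb E\big(\eta^2+\tfrac12\|k-k'\|^2\big)^{-3/2}.\end{aligned}$$

An integer vector of squared norm at most $a$ is a sum of at most $a$ signed basis vectors. Hence

$$\#\{h\in\mathbb Z^n:\|h\|^2\le a\}\le(2n+1)^a. \tag{7}$$

Take $a=g/(20\ln(2n+1))$. Then $\|k-k'\|^2\le a$ has probability at most $e^{-g/20}$, so

$$\mathbb E_x\|f_x'\|_{L^2}^2\le\eta^{-3}e^{-g/20}+(a/2)^{-3/2}=O(a^{-3/2}).$$

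Put $B=u\sqrt n\ln n$. By Cauchy–Schwarz, the expected integral of $|f_x'|$ over $[-B,B]$ is $O(B^{1/2}a^{-3/4})$, which is the claimed bound. The expected integral outside this interval is at most

$$\eta^{-1}\,\mathbb E\Big[|\xi|\,\mathbf 1\{|\langle x,k\rangle+\eta\xi|>B\}\Big]\le\eta^{-1}e^{-\Omega(\ln^2n)},$$

because $\langle x,k\rangle$ given $k$ is centered Gaussian with variance at most $2u^2n$. This term is negligible. ∎

### D. Completing the Reduction

*Proof of Theorem 1.*

**Rounding absorbs small changes.** A centered Gaussian of any variance lies within $t\delta$ of $\delta(\mathbb Z+\frac12)$ with probability at most $8t$, for $t\le\frac14$. Indeed, for each integer $a\ge0$, its density on $\delta[a+\frac12-t,a+\frac12+t]$ is no larger than on $\delta[a,a+\frac12-t]$, and the negative side is symmetric.

Given the keys, the entries of $W_{\rm vic}H\Pi$ are centered Gaussians on a real instance. W.h.p., all of them are therefore at least $\delta n^{-3}$ from a rounding boundary. By transfer, the same holds in the LWE world.

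Changing the entries of the factor that multiplies $R^\top$ by at most $n^2\eta$ changes the product by at most $n^{c+3}\eta<\delta n^{-3}$ per entry. W.h.p., no such change affects $W_{\rm obf}$. By Eq. (5), we may thus replace $sGK$ by $sLK$ in the embedded rows. Those rows then depend on $K$ only through the cells of its columns.

**Key recovery.** Let $w$ be row $j$ of $W_{\rm vic}$, and replace $wK$ by $\lfloor wK\rceil_\eta$ in that row. Condition on the weights, $L$, the auxiliary key, and all columns of $K$ except the first, which we call $k$. The attacker's input now depends on $k$ only through its cell and $\lfloor wk\rceil_\eta$. W.h.p. $\|w\|\le n$, in which case the latter takes $n^{O(1)}$ values.

By Proposition 1, the attacker finds $k$ in the LWE world with probability at most $o(1)+n^{O(1)}e^{-g/10}$. The reduction can test this event, so transfer proves (i).

**Hiding one entry.** Let $x$ and $z$ be row $j$ of $X$ and $Z$. The covariance of $x$ is $I+\epsilon^2(I-UU^\top)$, as Proposition 2 permits. Put

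$$\widetilde J=(C^\top U)^{-1}+\lfloor U^\top K\rceil_\eta,$$

which the cells determine. In row $j$ of Eq. (1), we now replace $xK-zJ$ by

$$v=xK+\eta\xi-z\widetilde J,\qquad \xi\sim N(0,I_r).$$

Each entry changes by at most $\eta(\|\xi\|_{\max}+\|z\|_1)$, which is below $n^2\eta$ w.h.p.

Let $\mathcal F$ consist of the target, the auxiliary key, $W_{\rm pre}$, $G$, $L$, the cells of the columns of $K$, the row $x$, and all entries of $z$ except $z_l$. The attacker's input and all entries of $Z$ other than $Z_{jl}$ are functions of $(\mathcal F,v)$.

Given $\mathcal F$, the columns of $K$ are independent and uniform on their cells. So $xK+\eta\xi$ has a product density with factors $f_{x,1},\dots,f_{x,r}$. Translating it by $z_l\widetilde J_{l,:}$ changes its law in total variation by at most

$$\sum_{a=1}^r|z_l|\,|\widetilde J_{la}|\,\|f_{x,a}'\|_{L^1}.$$

Given the auxiliary key, the cells are independent of $x$. Outside an event of probability $o(1)$, Eq. (2) and Propositions 1 and 2 bound the expectation of this sum by $O(\theta)$. Hence $(\mathcal F,z_l,v)$ is within total variation $o(1)$ of $(\mathcal F,z_l,v^*)$, where $v^*=v+z_l\widetilde J_{l,:}$. The pair $(\mathcal F,v^*)$ is independent of $z_l$.

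**From one entry to the matrix.** Put $\widehat Z=(W_{\rm pre}-\widehat W)U$ and fix a constant $\tau\ge1$. Let $\mu_\tau=\mathbb E\min\{\zeta^2,\tau\}$ for a standard normal $\zeta$. For $i\in[d]\times[r]$, define

$$\phi_i=\min\Big\{\frac{(\widehat Z_i-Z_i)^2}{\epsilon^2},\tau\Big\},\qquad \omega=\Big(\mu_\tau-\frac1{dr}\sum_i\phi_i\Big)_+ .$$

Let $\omega_i$ be defined like $\omega$, with the term $\phi_i$ omitted. Then $|\omega_i-\omega|\le\tau/(dr)$. On a real instance with an independent uniform target $i$,

$$\mathbb E\,\omega^2=\mathbb E[\omega(\mu_\tau-\phi_i)]\le\mathbb E[\omega_i(\mu_\tau-\phi_i)]+\frac{\tau^2}{dr}. \tag{8}$$

The reduction can compute the bounded statistic $\omega_i(\mu_\tau-\phi_i)$. At a cost of $o(1)$, we may evaluate its expectation in the LWE world with $v^*$ in place of $v$.

There, $Z_i$ is independent of $(\widehat Z_i,\omega_i)$. Among intervals of a given length, the centered one has the largest Gaussian mass. It follows that $\mathbb E[\phi_i\mid\widehat Z_i,\omega_i]\ge\mu_\tau$, so the statistic has nonpositive expectation.

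Eq. (8) now shows that $\omega\to0$ in probability. Finally,

$$\|\widehat W-W_{\rm vic}\|_F^2\ge\|\widehat Z-Z\|_F^2\ge(\mu_\tau-\omega)\,dr\epsilon^2 .$$

We have $\mu_\tau\to1$ as $\tau\to\infty$, and $\|E\|_F^2=(1+o(1))\,dn\epsilon^2$ w.h.p. This proves (ii). ∎

## IV. Recovery Guarantees and Failure Conditions

Theorem 1 would say little if the release never contained the missing information. We now show that it can contain all of it, and that extraction becomes easy when the layer is not wide. In this section, $D$ and $R$ are integer matrices, and $h_0$ is a known bound on $\|H\|_{\max}$.

### A. Efficient Recovery When $n\le d$

The first guarantee applies the least-squares method of Bootle et al. [10], with the checkpoint as the coefficient matrix.

> **Proposition 3 (Recovery by Rounding).** Let $W_{\rm pre}$ be any matrix of full column rank whose pseudoinverse satisfies
> $$\|W_{\rm pre}^+\|\big(3\epsilon h_0\sqrt{n\ln n}+\delta\sqrt d\big)<\tfrac12 .$$
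> Then $\lfloor W_{\rm pre}^+W_{\rm obf}\rceil_1=H\Pi$ w.h.p.

*Proof.* The matrix $W_{\rm pre}^+W_{\rm obf}-H\Pi$ equals $-W_{\rm pre}^+EH\Pi$ plus a rounding term with entries at most $\|W_{\rm pre}^+\|\delta\sqrt d$. Given the keys, each entry of the first term is centered Gaussian with standard deviation at most $\|W_{\rm pre}^+\|\epsilon h_0\sqrt n$. W.h.p., all $n^2$ entries are within $3\sqrt{\ln n}$ standard deviations of zero. ∎

### B. Unbounded Recovery on Wide Layers

Define

$$\kappa(w)=\tfrac1{10}\min\Big\{1,\ w^{-n/d}\sqrt{d/\ln(2n+1)}\Big\}.$$

> **Proposition 4 (Uniqueness of the Key).**
>
> **(a)** If $2\epsilon h_0\sqrt n+\delta\le\frac12\kappa(4h_0+1)$, exhaustive search recovers $H\Pi$ from $(W_{\rm pre},W_{\rm obf})$ w.h.p.
>
> **(b)** Let $r=1$ and $10\epsilon u(\nu+\ln n)\le\kappa(u)$, and let $\delta$ be a sufficiently small inverse polynomial. Given the auxiliary key as well, exhaustive search recovers $K$ w.h.p.

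*Proof.* Let $M$ have $d$ independent centered Gaussian rows with covariance at least $I$. Bounding the Gaussian density on a ball gives, for $h\ne0$,

$$\Pr\big[\|Mh\|\le\kappa\sqrt d\,\big]\le(\sqrt e\,\kappa/\|h\|)^d .$$

Take $\kappa=\kappa(w)$ and sum over a fixed set of at most $w^n$ nonzero integer vectors. By Eq. (7), at most $e^d$ of them have $\|h\|^2\le d/\ln(2n+1)$, and these contribute at most $(e^{3/2}/10)^d$. The others contribute at most $(\sqrt e/10)^d$. Thus, w.h.p.,

$$\|Mh\|>\kappa(w)\sqrt d\quad\text{throughout the set}. \tag{9}$$

For (a), take $M=W_{\rm pre}$ and all nonzero integer vectors with entries at most $2h_0$ in absolute value. W.h.p., every column of $W_{\rm obf}-W_{\rm pre}H\Pi$ has norm at most $(2\epsilon h_0\sqrt n+\delta)\sqrt d$. This is at most half the separation in Eq. (9). For each column, the best-fitting integer vector with entries bounded by $h_0$ is therefore the correct one.

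For (b), condition on the keys, write $k=K$, and take $M=X$ and the set of differences $k'-k$ over the other keys $k'$. Ignore rounding at first. By Eq. (1), the attacker knows $X$ and $Xk-ZJ$. By Eq. (2), w.h.p.

$$\|ZJ\|\le2\epsilon\sqrt d\,|J|\le0.4\,\kappa(u)\sqrt d .$$

This bounds the residual of the true key. By Eq. (9), every wrong key leaves a residual above $0.6\,\kappa(u)\sqrt d$. Rounding changes each residual by at most $\delta n^{O(1)}$. Since $\kappa(u)\ge\epsilon$, a small enough $\delta$ preserves the gap. ∎

### C. The Width Threshold

Say that an attacker *recovers the victim* if $\|\widehat W-W_{\rm vic}\|_F\le\epsilon/n$ w.h.p. This total error is far below a typical single entry of $E$.

> **Theorem 2 (Determined but Hard to Compute).** Assume LWE. Let the $p_i$ be positive integers bounded by a constant. Independently, let the entries of $R$ be i.i.d. from a fixed, bounded, centered, nonconstant integer distribution. In each case below, choose $\delta$ last, as a sufficiently small inverse polynomial.
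>
> 1. Let $r=1$, $n^7\le u\le2n^7$, and $d/4\le n\le4d$, and let $\epsilon$ be a sufficiently small inverse polynomial. An unbounded attacker recovers the victim from $(W_{\rm pre},W_{\rm obf})$. An efficient attacker does so if $n\le d$, and none does if $n-d\ge n^\gamma$.
> 2. Take such $u$ and $\epsilon$, with $n=4d$. There is a constant $\beta>0$ such that, at rank $r=\lfloor\beta n\rfloor$, an unbounded attacker recovers the victim, while every efficient attacker w.h.p. has squared error at least $(\beta-o(1))\|E\|_F^2$.
> 3. Let $r=1$, $u=5$, and $\epsilon=\ln^{-3}n$, and let $d$ be the largest integer satisfying (A). Given the auxiliary key, an unbounded attacker recovers the victim, while no efficient attacker improves on Eq. (3) by a constant factor.

*Proof.* When $r/n$ is at most a small constant, the least singular value of $R$ is $\Omega(\sqrt n)$ w.h.p. [12, Thm. 5.39]. The standing assumption on $C$ therefore holds.

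An attacker who knows $H\Pi$ outputs $W_{\rm obf}(H\Pi)^{-1}$, with error at most $\delta\sqrt{dn}\,\|H^{-1}\|$. The Woodbury identity gives $H^{-1}=D^{-1}(I-KJ^{-1}U^\top)$. Such an attacker thus recovers the victim if $\|J^{-1}\|$ is polynomially bounded.

In cases 1 and 2, fix all columns of $J$ but one, and choose a unit vector $a$ orthogonal to them. Its inner product with the remaining column is a constant plus $\langle Ua,k\rangle$. Some coordinate of $Ua$ has magnitude at least $n^{-1/2}$, so this inner product has magnitude below $\frac12n^{-1/2}$ with probability at most $1/u$. With probability at least $1-r/u$, every column is therefore at distance at least $\frac12n^{-1/2}$ from the span of the others. This gives $\|J^{-1}\|\le2\sqrt{rn}$.

In case 3, $|J|=|1+C^\top k|/\|C\|$. The numerator is rational with bounded denominator, and it is nonzero w.h.p. by the central limit theorem. Hence $|J|^{-1}=O(\sqrt n)$.

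In cases 1 and 2, $h_0=O(n^8)$ and $n/d\le4$, so $\kappa(4h_0+1)\ge n^{-O(1)}$. A small inverse polynomial $\epsilon$ meets the condition of Proposition 4(a), gives $\theta\to0$ on the wide layers, and meets the condition of Proposition 3 when $n\le d$. The choices of $\epsilon$ and $\delta$ use only $r\le n$. They fix $c$, after which we choose $\beta$ small enough for (B). Theorem 1 supplies the lower bounds.

In case 3, $d=\Theta(n/\log n)$ and $5^{n/d}=\Theta(\sqrt{n\log n})$, so $\kappa(5)=\Theta(\log^{-3/2}n)$. Since $R$ is centered, Chebyshev's inequality allows $\nu=\ln n$. Proposition 4(b) then applies. So does Theorem 1, with $\theta=O(\epsilon n^{-1/2}\log^3n)$. ∎

The last estimate shows that the lower bound in case 3 also holds for constant $\epsilon$. Only the uniqueness statement needs $\epsilon$ to shrink.

## V. Security Implications

**The three objections.** Our reduction avoids each defect identified in [2]. It starts from an LWE challenge. It evaluates ArrowCloak in ordinary real arithmetic, with the modulus confined to the generation of the weights. On a uniform challenge, it reproduces the joint law of weights and keys up to total variation $o(1)$. The residual is not used as the LWE error. Part of it is the data being protected.

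**What the hardness protects.** At rank one, an attacker who learns the auxiliary key obtains all but a $1/n$ fraction of the update's energy. Key recovery can therefore be LWE-hard while model extraction is easy, and the practical warning of [2] stands. At higher rank, Theorem 1 gives an error floor that no efficient refinement of ArrowRevelio can remove. Theorem 2 shows that this floor need not reflect any ambiguity in the release.

**Deployed shapes.** Five of the six weight matrices in a BERT-base block have $n\le d$ and receive no guarantee. For the remaining $768\times3072$ matrix with $u=5$,

$$u^{n/d-1}=125>78.6>\tfrac12\sqrt{n\ln n},$$

so the inequality in (A) holds. This is not a concrete security estimate. The slack is only about 700 bits and must pay for $\ell\log_2Q$, which leaves too small an LWE dimension.

**Limitations.** We model the checkpoint and residual as Gaussian, and real residuals often are not [2]. The large-alphabet separations require very small residuals. Our bounds concern weight error and do not measure task accuracy. Hardness for a fixed alphabet at a fixed aspect ratio remains open.

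## VI. Related Work

Earlier analyses of ArrowCloak either reject its reduction [2], [3] or give attacks. Zhou et al. [13] combine several re-keyed releases, a setting outside our theorem. G. Liu et al. [14] show that local checkpoint fitting loses, to first order, only a tangent component of the update. Their result describes one estimator, whereas Theorem 1 bounds all efficient ones.

Bootle et al. [10] solve integer LWE given enough samples. Gamarnik and Zadik [15] solve underdetermined integer regression by lattice reduction when the noise is exponentially small. Gupte, Vafa, and Vaikuntanathan [16] derive hardness of sparse regression from lattice problems. For essentially isotropic Gaussian designs, their result concerns the regime with many solutions. Our hardness holds at inverse-polynomial noise, including parameters where the solution is unique.

Our proof borrows three ideas. Replacing a random matrix by a lossy LWE matrix follows Goldwasser et al. [6] and Micciancio and Peikert [7]. Lifting torus samples to Gaussians appears in the reduction to continuous LWE [8]. The Fourier calculation in Proposition 2 follows Kaufman's method for random projections [9]. The additions here are the two cell counts and the use of one unembedded row to pass from hardness of the key to a tight bound on weight error.

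## VII. Conclusion

ArrowCloak's published argument does not establish LWE hardness, but in the Gaussian model the claim holds on sufficiently wide layers. For large alphabets and small residuals, the boundary lies at aspect ratio one. Against an attacker holding the auxiliary key, the hardness protects asymptotically exactly an $r/n$ fraction of the update, even when the release determines the whole victim matrix.

## Ethics Considerations

This study is mathematical and involved no deployed systems or private data. Its hardness results should not be read as evidence that ArrowCloak prevents model extraction.
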